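\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tok}[1]{\textnormal{\texttt{#1}}}
\newcommand{\tT}{\tok{T}}
\newcommand{\tF}{\tok{F}}
\newcommand{\tU}{\tok{U}}
\newcommand{\bos}{\tok{[BOS]}}
\newcommand{\sep}{\tok{[SEP]}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\demb}{d_{\mathrm{emb}}}
\newcommand{\tsat}{\textnormal{3-SAT}_{p,c}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\nxt}{next}

\title{How Simply Can Transformers Solve SAT? A Two-Layer Proof}
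\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{pan} proved that a decoder-only Transformer with $7$ layers, $5$ heads and $O(p^2)$ parameters decides 3-SAT on $p$ variables within $p\cdot2^{p+1}$ Chain-of-Thought (CoT) tokens. We give a short, self-contained proof in the same model of computation. First, we show that two softmax attention layers, with three heads in total and no MLP, carry out a backtracking search in fewer than $3\cdot2^p$ tokens. The main step is an identity for geometric series that tests a clause without locating where it begins. Second, although the theorem does not require it, we show that one more head and one MLP add deduction by unit propagation.
\end{abstract}

\section{Introduction}

With Chain-of-Thought (CoT), a Transformer can write down a guess, test it, and withdraw it. Boolean satisfiability gives a precise setting in which to ask how much machinery such a search needs.

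\citet{pan} answered with a seven-layer network that simulates the DPLL procedure \citep{dll}. Their network locates separators, sums the literals between them, and copies the surviving part of the assignment after every backtrack. These steps pass approximate position pointers from layer to layer, and their correctness is argued by refinement to an abstract transition system. This paper proves their theorem without those steps.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every $p$ and $c$, a two-layer, attention-only Transformer with $O(p^2)$ parameters decides every 3-SAT formula with at most $p$ variables and $c$ clauses, using fewer than $3\cdot2^p$ CoT tokens.
\end{theorem}

Two observations shorten the proof. First, if the CoT records \emph{changes} to the assignment, as in Figure~\ref{fig:cot}, then the current assignment is a linear function of the token counts, and nothing has to be copied. Second, a clause is falsified exactly when, reading backwards from its end, we meet a separator before any literal that is not false. The sign of a geometrically weighted sum tells us which comes first, so nothing has to be located. Softmax attention computes uniform and geometric averages exactly. The proof therefore needs only one estimate of softmax weights, for the last head.

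\begin{figure}[ht]
\centering
$\Phi=(\lnot x_1\lor x_2)\land(\lnot x_1\lor\lnot x_2)\land(x_1\lor\lnot x_2\lor\lnot x_3)$\\[4pt]
\tok{[BOS] -1 2 0 -1 -2 0 1 -2 -3 0 [SEP]}\\[6pt]
\begin{tabular}{lccccccccc}
\toprule
Generated token & $\tT_1$ & $\tT_2$ & $\tF_2$ & $\tU_2$ & $\tF_1$ & $\tT_2$ & $\tT_3$ & $\tF_3$ & \tok{SAT}\\
$x_1x_2x_3$ afterwards & \tok{1**} & \tok{11*} & \tok{10*} & \tok{1**} & \tok{0**} & \tok{01*} & \tok{011} & \tok{010} & \\
Falsified clause & & 2nd & 1st & & & & 3rd & & \\
\bottomrule
\end{tabular}
\caption{A formula, its prompt, and the resulting CoT. The tokens $\tT_v,\tF_v,\tU_v$ make $x_v$ true (\tok{1}), false (\tok{0}) and unassigned (\tok{*}).}
\label{fig:cot}
\end{figure}

\paragraph{Contributions.}
We prove the main theorem of \citet{pan} with all of its resource bounds, using no outside result. The proof consists of one lemma on clauses, one induction on the search tree, and an explicit table of logits. Separately, we show that two layers also suffice for unit propagation over all clauses in parallel (Theorem~\ref{thm:unit}).

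\section{Related Work}

\paragraph{Transformers and Search.}
The closest work is \citet{pan}, whose proof builds on attention lemmas of \citet{feng}. We know of no other proof of their theorem. We keep three of their ideas: querying all clauses at once with the set of non-false literals, using \bos{} as a threshold in that query, and ordering actions by the sizes of their logits. \citet{dutta} and \citet{ma} give two-layer constructions for depth-first search in a graph supplied as input. \citet{phua} study whether trained Transformers learn when to backtrack.

\paragraph{How this work differs.}
The search tree of a formula is not listed in the input, so its dead ends must be recognized from the clauses. Our main construction recognizes them without first parsing the clauses into vectors.

\paragraph{Simulation of General Machines.}
Transformers with CoT can simulate Turing machines \citep{perez,merrill} and, with some architectural extensions, word-RAM programs \citep{li}.

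\paragraph{How this work differs.}
A step-by-step simulation of a SAT solver spends tokens on reading clauses. The token bound required here does not depend on the number of clauses.

\paragraph{Averaging by Attention.}
Counting by uniform attention is standard \citep{bhattamishra,yang}, and \citet{perez} and \citet{merrill} use it to recover a tape position from a log of moves. Attention scores linear in position appear in \citet{press}. \citet{rajaraman} use geometric attention weights to store several recent tokens as the digits of one vector; see also \citet{ekbote}.

\paragraph{How this work differs.}
Neither kind of head is new. Our addition is Lemma~\ref{lem:clause}, by which a single bilinear form in their outputs tests clauses of varying lengths.

\section{Preliminaries}
\label{sec:prelim}

We use the decoder-only architecture of \citet{pan}. It has a finite vocabulary $\gV$, real-valued activations and no layer normalization.

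\paragraph{Token Embedding and Positional Encoding.}
On input $s_1,\dots,s_n$, the state at position $i$ starts as an embedding of $s_i$ in $\mathbb{R}^{\demb}$, with the number $i$ added in one fixed coordinate.

\paragraph{Transformer Blocks.}
Each of the $L$ layers has $H$ heads. A head forms queries, keys and values $\mathbf{q}_i,\mathbf{k}_i,\mathbf{v}_i\in\mathbb{R}^{d_h}$ as linear functions of the state at $i$, and outputs\footnote{Position $i$ attends to the positions $j\le i$, as in the proofs of \citet{pan}.}
\[
\frac{\sum_{j\le i}\exp(\sigma_{ij})\,\mathbf{v}_j}{\sum_{j\le i}\exp(\sigma_{ij})},
\qquad\text{with scores}\quad \sigma_{ij}=\frac{\mathbf{q}_i\cdot\mathbf{k}_j}{\sqrt{d_h}} .
\]
The layer adds a linear image of the head outputs to the state. It then adds the output of a position-wise ReGLU MLP, which is an affine combination of units $\alpha\cdot\relu(\alpha')$ with $\alpha,\alpha'$ affine in the state. The model is \emph{attention-only} if all MLP parameters are zero.

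\paragraph{Output Layer and Chain-of-Thought.}
An affine map of the final state at the last position gives one logit per token. A token of largest logit is appended, and the process repeats until \tok{SAT} or \tok{UNSAT} appears. The CoT consists of all appended tokens, including this last one.

\paragraph{Conventions.}
We embed a token $s$ as its one-hot vector $\ve(s)\in\mathbb{R}^{\gV}$. The entries of $\ve(s)$ sum to $1$, so constants are linear functions of the state. The position and each computed quantity occupy their own coordinates. We pad $d_h$ to the next power of $4$ and multiply queries by the integer $\sqrt{d_h}$, which cancels the denominator in $\sigma_{ij}$.

\section{Transformers and SAT: backtracking in two layers}

\begin{definition}[$\tsat$]
An instance is a conjunction $\Phi$ of at most $c$ clauses, each a disjunction of at most three literals over $x_1,\dots,x_p$. Its prompt is its DIMACS encoding between \bos{} and \sep{}. That is, each clause is written with one token per literal and is closed by the token \tok{0}. A Transformer \emph{autoregressively decides} $\tsat$ if, on every such prompt, its CoT ends in \tok{SAT} when $\Phi$ is satisfiable and in \tok{UNSAT} otherwise.
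\end{definition}

\begin{theorem}[Two attention layers decide 3-SAT]
\label{thm:main}
For all $p,c\in\mathbb{N}^+$, some attention-only Transformer autoregressively decides $\tsat$ with at most $3\cdot2^p-2\le p\cdot2^{p+1}$ CoT tokens. It has $L=2$, $H=2$, $\demb=15p+17$, and $O(p^2)$ parameters, each an integer of $O(p+\log c)$ bits.
\end{theorem}

\noindent Remarks on Theorem~\ref{thm:main}
\begin{itemize}
\item It implies Theorem~4.5 of \citet{pan}, together with their bound on bits per parameter. To have exactly $L=7$ and $H=5$, add layers and heads with zero weights.
\item The prompt and the positional encoding are theirs. The working tokens, which their theorem leaves free, differ: our vocabulary has $5p+5$ tokens and theirs has $2p+7$. Our parameter count includes the embedding and output matrices.
\item Clauses may have different lengths and may contain repeated or complementary literals.
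\end{itemize}

\paragraph{Proof Sketch.}
We state the search and the clause test here. The full proof is in Appendices~\ref{app:search}--\ref{app:correct}.

A partial assignment has a \emph{conflict} if it makes every literal of some clause false. For $1\le v\le p$, we introduce \emph{search tokens} $\tT_v,\tF_v,\tU_v$, which make $x_v$ true, false and unassigned. To avoid boundary cases, we also write
\[
\tF_0:=\sep,\qquad \tU_0:=\tok{UNSAT},\qquad \tT_{p+1}:=\tok{SAT}.
\]
There is no token $\tT_0$.

\begin{definition}[Search rule]
\label{def:search}
Start after the prompt with no variable assigned. When the assigned variables are $x_1,\dots,x_k$, do the following.
\begin{itemize}
\item \emph{Advance.} If the last token is $\tT_k$ or $\tF_k$ and there is no conflict, emit $\tT_{k+1}$.
\item \emph{Retreat.} Otherwise, emit $\tF_k$ if $x_k$ is true, and emit $\tU_k$ if $x_k$ is false or $k=0$.
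\end{itemize}
\end{definition}

Until the search stops, the assigned variables do form a prefix $x_1,\dots,x_k$, and the last token is $\tT_k$, $\tF_k$ or $\tU_{k+1}$. This holds at the start, and both moves preserve it.

\begin{lemma}[Backtracking]
\label{lem:search}
The search rule stops within $3\cdot2^p-2$ tokens. It ends in \tok{SAT} if $\Phi$ is satisfiable and in \tok{UNSAT} otherwise.
\end{lemma}

To follow the rule, the Transformer must detect conflicts. Let $s_1,s_2,\dots$ be a prompt followed by search tokens. Put $r=\exp(-1)$, and define the geometric average
\[
\vg_j=\frac1{Z_j}\sum_{m=0}^{j-1}r^m\,\ve(s_{j-m}),\qquad Z_j=\sum_{m=0}^{j-1}r^m .
\]
Let $\theta=81/128$, which is a rounding of $1-r$. For a set $S$ of literals, let
\[
\vw_S=\ve(\tok{0})+\theta\,\ve(\bos)-\sum_{\ell\in S}\ve(\ell).
\]

\begin{lemma}[Clause test]
\label{lem:clause}
For every set $S$ of literals, $\vw_S\cdot\vg_1=\theta$. For $j\ge2$,
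\begin{align*}
\vw_S\cdot\vg_j&\ge\theta+2^{-8} &&\text{if $s_j$ closes a clause with no literal in $S$,}\\
\vw_S\cdot\vg_j&\le\theta-2^{-8} &&\text{otherwise.}
\end{align*}
\end{lemma}

The first layer computes $\vg_j$ and the token frequencies, which determine the set $S$ of non-false literals. The second layer scores position $j$ by a large multiple of $\vw_S\cdot\vg_j$. By Lemma~\ref{lem:clause}, its attention concentrates on \bos{} exactly when there is no conflict. The output layer then chooses between advancing and retreating.

\section{Can Two Layers Also Deduce?}

The network of \citet{pan} also performs unit propagation, although their theorem does not assert this. The same clause test recovers this behavior. Call a clause \emph{open} if none of its literals is true, and define its \emph{size} as the number of its distinct unassigned literals. An open clause of size $0$ is a conflict. An open clause of size $1$ is a \emph{unit clause}, and it forces its remaining literal.

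\begin{theorem}[Deduction in two layers]
\label{thm:unit}
For all $p,c\in\mathbb{N}^+$, some Transformer with $L=2$, $H=2$, $\demb=O(p)$ and $O(p^2)$ parameters of $O(p+\log c)$ bits autoregressively decides $\tsat$ within $3\cdot2^p-2$ CoT tokens, and has the following properties.
\begin{enumerate}
\item Whenever it assigns an unassigned variable, it satisfies an open clause of least size. In particular, it propagates a unit clause if there is one.
\item If no clause contains both a variable and its negation, its CoT has $O(1.84^p)$ tokens.
\end{enumerate}
\end{theorem}

The hypothesis in the second item is also made by \citet{pan}. Branching on a shortest clause, and the resulting recurrence, are due to \citet{monien}. The proof is in Appendix~\ref{app:unit} and plays no part in Theorem~\ref{thm:main}. Both theorems are worst-case statements, and we report no experiments.

\appendix
\section{Proofs}

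\subsection{Proof of Lemma~\ref{lem:search}}
\label{app:search}

Let $B_k=3(2^{p-k}-1)$. Suppose that the last token is $\tT_k$ or $\tF_k$, and let $A$ be the current assignment. We show by downward induction on $k$ that, after at most $B_k$ more tokens, either
\begin{enumerate}
\item[(a)] the rule is about to emit \tok{SAT}, and $\Phi$ is satisfiable; or
\item[(b)] the rule is about to retreat from $A$, and no extension of $A$ satisfies $\Phi$.
\end{enumerate}
If $A$ has a conflict, (b) holds at once. If it has none and $k=p$, then $A$ satisfies $\Phi$ and (a) holds at once. Otherwise the rule emits $\tT_{k+1}$, and we apply the induction hypothesis. Unless (a) occurs, the rule then retreats by emitting $\tF_{k+1}$, and we apply the hypothesis again. Unless (a) occurs, the rule then emits $\tU_{k+1}$, which restores $A$ and forces a retreat. Both values of $x_{k+1}$ have been excluded, so (b) holds. At most $3+2B_{k+1}=B_k$ tokens were used.

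For $k=0$, the retreat in (b) emits \tok{UNSAT}. The search thus stops correctly within $B_0+1=3\cdot2^p-2$ tokens. \qed

\subsection{Proof of Lemma~\ref{lem:clause}}

The first claim holds because $\vg_1=\ve(\bos)$. Let $j\ge2$, and suppose for now that $\theta=1-r$ exactly. Give each position $h$ a digit $d_h$, equal to $1$ if $s_h\in\{\tok{0},\bos\}$, to $-1$ if $s_h\in S$, and to $0$ otherwise. Then $\vw_S\cdot\ve(s_h)=d_h$, except that at $h=1$ it equals $d_1-r$. Hence
\[
Z_j\,\vw_S\cdot\vg_j=\sum_{m=0}^{j-1}r^md_{j-m}-r^j .
\]
Subtracting $Z_j\theta=1-r^j$ gives
\begin{equation}
\label{eq:digits}
Z_j\,(\vw_S\cdot\vg_j-\theta)=(d_j-1)+d_{j-1}\,r+d_{j-2}\,r^2+\dots+d_1\,r^{j-1}.
\end{equation}
Let the first nonzero coefficient on the right be that of $r^m$. If $s_j\ne\tok{0}$, then $m=0$ and the coefficient is negative. If $s_j=\tok{0}$, the constant term vanishes. The next coefficients come from the at most three literals of the clause, and then from the \tok{0} or \bos{} before it. So $m\le4$, and the coefficient is positive exactly when the clause has no literal in $S$.

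The later terms sum to at most $r^{m+1}/(1-r)<r^m$ in absolute value, so the first nonzero term determines the sign of \eqref{eq:digits}. Since $Z_j<1/(1-r)$, we also get
\[
|\vw_S\cdot\vg_j-\theta|\ \ge\ (1-r)r^m-r^{m+1}\ \ge\ r^4(1-2r)\ >\ 0.0048 .
\]
Finally, $\vw_S\cdot\vg_j-\theta$ is affine in $\theta$ with slope $\vg_j(\bos)-1\in[-1,0]$. Replacing $1-r$ by $81/128$ changes it by less than $0.0007$. This keeps the sign and leaves a margin above $0.0041>2^{-8}$. \qed

\subsection{Theoretical Construction (Theorem~\ref{thm:main})}
\label{app:construction}

The vocabulary consists of the $2p$ literals, the $3p$ search tokens, and \tok{0}, \bos, \sep, \tok{SAT}, \tok{UNSAT}. Put $N=4c+3\cdot2^p\ge10$. Let $s_1,\dots,s_i$ be a prompt followed by an unfinished, possibly empty, run of the search rule. A prompt has at most $4c+2$ tokens, so $i\le N$ by Lemma~\ref{lem:search}. Let $t_v,f_v\in\{0,1\}$ indicate that $x_v$ is currently true or false, respectively, and set $f_0=1$.

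\paragraph{Layer 1.}
Both heads have value $\ve(s_j)$ at position $j$. The first gives position $j$ the score $j$, using query $1$ and key $j$. Its outputs are exactly $\vg_1,\dots,\vg_i$. The second has all scores zero, and outputs $\vu=\frac1i\sum_{j\le i}\ve(s_j)$ at position $i$. The tokens for each variable occur in the cyclic order $\tT_v,\tF_v,\tU_v$, so
\begin{equation}
\label{eq:counts}
\frac1i=\vu(\bos),\qquad
\frac{t_v}{i}=\vu(\tT_v)-\vu(\tF_v),\qquad
\frac{f_v}{i}=\vu(\tF_v)-\vu(\tU_v).
\end{equation}

\paragraph{Layer 2.}
Let $S$ be the set of literals that are currently not false. The entries of $\vw_S$ at $x_v$ and $\lnot x_v$ are $f_v-1$ and $t_v-1$, and its other entries are constants. By \eqref{eq:counts}, $\vw_S/i$ is therefore a fixed linear function of $\vu$. We use one head, with
\[
\text{query }\ 2^8N^2\,\vw_S/i,\qquad\text{key }\ \vg_j,\qquad\text{value }\ \ind[s_j=\bos].
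\]
Its output $y\in[0,1]$ at position $i$ is the attention weight on position $1$.

\paragraph{Output Projection.}
The logits are as follows. By \eqref{eq:counts}, they are affine in $\ve(s_i)$, $\vu$ and $y$.
\begin{center}
\begin{tabular}{lll}
\toprule
Token & Range & Logit\\
\midrule
$\tT_{v+1}$ & $0\le v\le p$ & $4\cdot\ind[s_i\in\{\tT_v,\tF_v\}]+4y-6$\\
$\tF_v$ & $1\le v\le p$ & $(v+1)\,t_v/i$\\
$\tU_v$ & $0\le v\le p$ & $(v+1)\,f_v/i$\\
all others & & $0$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Size.}
The state holds $\ve(s_i),\vg_i,\vu,i$ and $y$, so $\demb=3|\gV|+2=15p+17$. There is a constant number of matrices, each with $O(p)$ rows and columns. Since $2^8\theta=162$, all parameters are integers. They have magnitude $O(pN^2)$, and hence $O(p+\log c)$ bits.

\subsection{Correctness of Construction (Theorem~\ref{thm:main})}
\label{app:correct}

A conflict is a clause with no literal in $S$. We apply Lemma~\ref{lem:clause} to the scores of Layer~2, using $N^2/i\ge N$. If there is a conflict, some position outscores position $1$ by at least $N$, so $y\le\exp(-N)\le1/4$. If there is none, position $1$ outscores every other position by at least $N$, so $y\ge1-N\exp(-N)\ge3/4$.

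Let $x_1,\dots,x_k$ be the assigned variables. The $\tF$ and $\tU$ rows of the table contain exactly one nonzero logit for each $0\le v\le k$, equal to $(v+1)/i$. The largest belongs to the token that a retreat would emit. It lies strictly between $0$ and $1$, because the sequence contains $\bos,\sep,\tT_1,\dots,\tT_k$ and so $i\ge k+2$.

The last token is $\tT_k$, $\tF_k$ or $\tU_{k+1}$, so the indicator in the $\tT$ row vanishes for $v\ne k$. If the rule advances, $\tT_{k+1}$ has logit at least $4+3-6=1$, and the rest of that row is negative. If the rule retreats, then $y\le1/4$ or every indicator vanishes, so the whole row is negative.

In both cases the token prescribed by Definition~\ref{def:search} has the unique largest logit. By induction on $i$, the CoT is the run of the search rule, and Lemma~\ref{lem:search} applies. Finally, $3\cdot2^p-2\le p\cdot2^{p+1}$ holds with equality for $p=1$, and follows from $3\le2p$ for $p\ge2$. This proves Theorem~\ref{thm:main}. \qed

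\subsection{Proof of Theorem~\ref{thm:unit}}
\label{app:unit}

\paragraph{Search Rule.}
We now index the search tokens by literals: $\tT_\ell,\tF_\ell,\tU_\ell$ make $\ell$ true, false and unassigned. They act on a stack that initially holds \sep. The token $\tT_\ell$ is pushed, $\tF_\ell$ replaces $\tT_\ell$ on top, and $\tU_\ell$ pops $\tF_\ell$. Put $\nxt(\tT_\ell)=\tF_\ell$, $\nxt(\tF_\ell)=\tU_\ell$ and $\nxt(\sep)=\tok{UNSAT}$. The rule takes the first case that applies.
\begin{enumerate}
\item If no clause is open, emit \tok{SAT}.
\item If there is no conflict and the last token is not a $\tU$ token, emit $\tT_\ell$ for any unassigned literal $\ell$ of an open clause of least size.
\item Retreat: emit $\nxt$ of the top of the stack.
\end{enumerate}

The induction of Appendix~\ref{app:search} applies to any moment at which $k$ variables are assigned and the last token is not a $\tU$ token. A conflict gives (b) at once, and the absence of open clauses gives (a) at once. One of these occurs if $k=p$. Otherwise the rule emits $\tT_\ell,\tF_\ell,\tU_\ell$ around two sub-searches, unless (a) occurs in one of them. The restored assignment still has an open clause, so a retreat follows. Hence the rule is correct and stops within $3\cdot2^p-2$ tokens, whichever literals it chooses.

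Now consider formulas in which no clause contains complementary literals. Let $I(m)$ be the largest number of $\tT$ tokens in a sub-search that starts with at most $m$ unassigned variables. In the second branch, where $\ell$ is false, the chosen clause stays open and shrinks, so the least size of an open clause drops. Following second branches, we therefore meet at most three branchings. The first branch of the $h$th one has at most $m-h$ unassigned variables. Thus, for $m\ge3$,
\[
I(m)\le3+I(m-1)+I(m-2)+I(m-3).
\]
The sequence $I(m)+3/2$ satisfies the same inequality without the constant term, and $1.84^3>1.84^2+1.84+1$. So the run has at most $3I(p)+1=O(1.84^p)$ tokens.

\paragraph{Layer 1.}
Keep $N$ and the two first-layer heads of Appendix~\ref{app:construction}. Let $t_\ell$ and $f_\ell$ indicate that $\tT_\ell$ and $\tF_\ell$ are on the stack. Then $\tau_\ell=t_\ell+f_{\lnot\ell}$ indicates that $\ell$ is true. As in \eqref{eq:counts}, the numbers $1/i$, $t_\ell/i$, $f_\ell/i$ and $\tau_\ell/i$ are linear in $\vu$. For each literal $\ell$, the MLP computes
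\[
\va_j(\ell)=\ind[s_j=\tok{0}]-\relu(z)+\relu(z-1),\qquad z=2^8(\vw_{\{\ell\}}\cdot\vg_j-\theta).
\]
By Lemma~\ref{lem:clause}, $z\ge1$ if $s_j$ closes a clause that omits $\ell$, and $z\le0$ otherwise. So $\va_j$ is exactly the indicator vector of the clause closed at $j$, and is zero if $s_j\ne\tok{0}$.

\paragraph{Layer 2.}
Both heads have scores $N^3R_j/i+Nj$ for integer ranks $R_j$ defined below. In each case the score is bilinear in the states at $i$ and $j$. The last position of largest rank outscores the others of that rank by at least $N$, and those of lower rank by at least $N^2-N(N-1)=N$. Each head therefore returns the $0/1$ value vector at that position, with error at most $N\exp(-N)<0.001$ per coordinate.

The first head has value $(\va_j,\ind[s_j\ne\tok{0}])$ and rank
\[
R_j=4\cdot\ind[s_j=\tok{0}]-\sum_\ell\va_j(\ell)\,(1+4\tau_\ell-\tau_{\lnot\ell}).
\]
An open clause has rank $4$ minus its size, which is positive. Other clauses have negative rank, and positions with $s_j\ne\tok{0}$ have rank $0$. Call the output $(\va,y)$. Up to the error, it is $(\mathbf{0},1)$ if no clause is open. Otherwise $y=0$ and $\va$ indicates an open clause of least size.

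The second head has value $\ve(\nxt(s_j))$, taken to be zero where $\nxt$ is undefined, and rank
\[
R_j=\ind[s_j=\sep]+\sum_\ell\bigl(t_\ell\,\ind[s_j=\tT_\ell]+f_\ell\,\ind[s_j=\tF_\ell]\bigr).
\]
This is $1$ if the token $s_j$ is currently on the stack, and $0$ otherwise. No token is emitted again while it is on the stack, and the stack is ordered by time of entry. So the last position of rank $1$ holds the top of the stack. Up to the error, the output $\vb$ is the one-hot vector of the retreat token.

\paragraph{Output Projection.}
The logit vector is
\[
3y\,\ve(\tok{SAT})+2\sum_\ell\Bigl(\va(\ell)-N\tau_{\lnot\ell}/i-\ind[s_i\text{ is a $\tU$ token}]\Bigr)\ve(\tT_\ell)+\vb .
\]
First ignore the attention error, and recall that $N/i\ge1$. The retreat token always has logit $1$. In case~1, \tok{SAT} has logit $3$. In case~2, $\tT_\ell$ has logit $2$ for each unassigned literal $\ell$ of the selected clause. All remaining logits, in each of the three cases, are at most $0$. The attention error moves each logit by less than $0.003$, so every token of largest logit obeys the rule. The size bounds follow as in Appendix~\ref{app:construction}, now with integer parameters of magnitude $O(pN^3)$. \qed

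\end{document}
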